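# A trichotomy for the guarded covering problem in 1-bounded conflict-free Petri nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Esparza showed, by a reduction to Linear Programming, that the covering problem for 1-bounded conflict-free Petri nets is in PTIME. We require in addition that every marking visited by the covering computation cover one of $k$ given markings. We show that this problem is in PTIME for $k=1$, NP-complete for $k=2$, and PSPACE-complete for every $k\ge 3$. The lower bounds hold for live, strongly connected, 1-bounded marked graphs. More generally, we classify the requirement "cover at least $j$ of the $k$ markings" for all fixed $j$ and $k$. In contrast, the requirement "cover at most $j$ of the $k$ markings" leaves the problem in PTIME for all fixed $j$ and $k$.

*Keywords:* Concurrency, conflict-free Petri nets, marked graphs, computational complexity

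## 1. Introduction

Basic verification problems for 1-bounded Petri nets are PSPACE-complete [5], but several become tractable in the absence of conflicts. Yen [15] decided in polynomial time whether two transitions of a 1-bounded conflict-free net can be enabled together. Esparza [6] extended this to the covering of an arbitrary marking, and proposed his description of the executable Parikh vectors as a way of reducing further problems to Linear Programming. Model checkers followed for a logic with a "possibly" operator. They are polynomial in the size of the net for 1-bounded marked graphs [2] and for 1-bounded conflict-free nets [7].

In this paper, we show where this approach stops when "possibly" is replaced by "until". We ask whether a marking $\mu$ can be covered by a computation that respects a *guard* at every step. The guard bounds how many of $k$ given markings are covered. The markings are part of the input, while $k$ and the bound $j$ are fixed. For 1-bounded conflict-free nets we obtain the following classification.

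| Every visited marking covers | Complexity |
|---|---|
| all $k$ markings | PTIME |
| at least $k-1$ of them, $k\ge2$ | NP-complete |
| at least $j$ of them, $1\le j\le k-2$ | PSPACE-complete |
| at most $j$ of them | PTIME |

In particular, the guard "cover $\nu_1$, $\nu_2$ or $\nu_3$" makes covering in live 1-bounded marked graphs as hard as in arbitrary 1-bounded nets. There is then no polynomial reduction even to Integer Linear Programming, unless NP = PSPACE. Shortest covering computations have at most quadratic length without a guard, and can have exponential length with this one.

The closest earlier lower bounds that we know take an arbitrary guard formula as input. Howell and Rosier [8] proved undecidability for invariance formulas on unbounded conflict-free nets. Tarafdar and Garg [14] proved that scheduling a finite partial order of events under a guard is NP-complete. They also gave polynomial algorithms for disjunctive, mutual exclusion and readers–writers guards. These are acyclic analogues of special cases of the last and second rows of the table. Our lower bounds need neither unbounded places nor a growing number of covering conditions.

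The lower bounds use the guard to impose a clock on the net, and store information in the delays of tokens. The upper bounds use the lattice structure of the executable Parikh vectors. For membership in NP, we show that a long guarded computation can be cut into few pieces with a periodic description.

## 2. Definitions

We follow the notation of [6]. A Petri net is a tuple $\mathscr P=(P,T,\phi,\mu_0)$ with arc weights in $\{0,1\}$. Its incidence matrix is $C$, and $n=|T|$. It is a *marked graph* if every place has at most one input and at most one output transition. It is *conflict-free* if every place $p$ satisfies $|p^\bullet|\le1$ or $p^\bullet\subseteq{}^\bullet p$.

The transitions of $T_p^+={}^\bullet p\setminus p^\bullet$ *increase* $p$, those of $T_p^-=p^\bullet\setminus{}^\bullet p$ *decrease* $p$, and both kinds *change* $p$. In a conflict-free net, a transition that decreases $p$ is the only output transition of $p$.

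Throughout, $\mathscr P$ is assumed to be 1-bounded and conflict-free. Both properties are preserved if we delete transitions or replace $\mu_0$ by a reachable marking. We identify a set of places with the marking that puts one token on each of them. A marking $M$ *covers* $\nu$ if $M\ge\nu$, and *misses* $\nu$ otherwise.

A *computation* is a firing sequence, starting at $\mu_0$ unless stated otherwise. A vector $X\in\mathbb N^T$ is *executable* if it is the Parikh vector of a computation. It then leads to $M_X=\mu_0+C\cdot X$. We write $1_U$ for the characteristic vector of $U\subseteq T$, and $e_t$ for $1_{\{t\}}$. Maxima, minima and inequalities of vectors are componentwise.

**Definition 2.1.** An instance of AtLeast$(j,k)$ consists of a net $\mathscr P$ and sets of places $\mu,\nu_1,\dots,\nu_k$. A marking is *legal* if it covers $\nu_i$ for at least $j$ indices $i$. A computation is legal if all its markings, including the first and the last, are legal. The question is whether some legal computation leads to a marking covering $\mu$. Such a computation is a *solution*. The problem AtMost$(j,k)$ is defined in the same way, with "at most" in place of "at least".

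## 3. The lattice of executable Parikh vectors

We start with three known results.

**Lemma 3.1** [9]. *Some computation contains exactly once each transition that occurs in any computation.* □

**Lemma 3.2** [10]. *If $X$ and $Y$ are executable, then some computation from $M_X$ has Parikh vector $\max(X,Y)-X$. In particular, $\max(X,Y)$ is executable.* □

**Lemma 3.3** ([15]; [6, Corollary 4.2]). *Every reachable marking is reached by a computation in which no transition occurs more than $n$ times.* □

The remaining lemmas of this section are versions of familiar facts about unfoldings and cycles of persistent nets (see [1,2,7]). We prove them in the form that we need.

**Lemma 3.4.** *Let $X,Y$ be executable and let $p$ be a place.*

(1) *$\min(X,Y)$ is executable.*

(2) *If $M_X(p)=M_Y(p)$, then $M_{\min(X,Y)}(p)$ and $M_{\max(X,Y)}(p)$ have this value too.*

(3) *The restrictions of $X$ and $Y$ to the transitions that change $p$ are comparable.*

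**Proof.** We first observe:

($*$) Two computations from a reachable marking that have no common transition cannot both change the same place.

Otherwise, cut both after their first change of the place. If the place is initially marked, both prefixes end with its unique decreasing transition. If it is initially empty, Lemma 3.2 applied to the two prefixes puts two tokens on it. Both cases are impossible.

(1) Let $Z\le\min(X,Y)$ be a maximal executable vector. Take computations $\alpha,\beta$ from $M_Z$ with Parikh vectors $X-Z$ and $Y-Z$. If $Z\neq\min(X,Y)$, there is a first transition $t$ of $\alpha$ that also occurs in $\beta$. By maximality of $Z$, some input place of $t$ is empty at $M_Z$. The prefixes of $\alpha$ and $\beta$ before the first $t$ both change this place, contradicting ($*$).

(2) Use 1-boundedness and $M_{\min(X,Y)}+M_{\max(X,Y)}=M_X+M_Y$.

(3) Apply ($*$) to computations leading from $\min(X,Y)$ to $X$ and to $Y$. □

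A set $U\subseteq T$ is a *cycle at* $M$ if some computation from $M$ to $M$ has Parikh vector $1_U$.

**Lemma 3.5.** *Let $U$ be a cycle at a reachable marking $M$.*

(1) *A place changed by some transition of $U$ is increased by exactly one transition of $U$ and decreased by exactly one.*

(2) *A vector $X\in\mathbb N^U$ is the Parikh vector of a computation from $M$ iff $M+C\cdot X\ge0$.*

**Proof.** (1) follows from $C\cdot1_U=0$ and $|T_p^-|\le1$.

For (2), delete the transitions outside $U$. An input place of $U$ that $U$ does not change is marked at $M$. So the places that $U$ does not change can also be deleted. What remains is a marked graph in which every transition can occur. For such nets the statement is classical [12]; see also [6, equation (1)]. □

**Lemma 3.6.** *Every executable $X$ can be written as $X^\circ+J$, with $0\le X^\circ\le(n,\dots,n)$ and $J\ge0$, so that:*

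(1) *The support of $J$ is a cycle at $M_X$. It contains every $t$ with $X(t)>n$.*

(2) *For every $f:\mathbb N\to\mathbb N$ with $f(0)=0$, the vector $X^\circ+f\circ J$ is executable and leads to $M_X$.*

**Proof.** By Lemma 3.3, some executable $Y\le(n,\dots,n)$ leads to $M_X$. By Lemma 3.4, so does $X^\circ=\min(X,Y)$. Hence $J=X-X^\circ$ is the Parikh vector of a computation from $M_X$ to itself. Let $U$ be its support.

(1) Lemma 3.1, applied to the transitions $U$ and the marking $M_X$, gives a computation $\tau$ from $M_X$ with Parikh vector $1_U$. If $U$ meets $T_p^-$, it also meets $T_p^+$, because $C\cdot J=0$. So $C\cdot1_U\ge0$, and $\tau$ can be repeated forever. Boundedness gives $C\cdot1_U=0$.

(2) If $t\in U$ increases a place and $u\in U$ decreases it, then $J(t)=J(u)$, by Lemma 3.5(1) and $C\cdot J=0$. Let $D=J^{-1}(i)$ with $i\ge1$. It follows that $C\cdot1_D=0$, and that no transition of $U\setminus D$ changes an input place of $D$. So the projection of $\tau$ on $D$ is a computation from $M_X$ to itself. Repeat it $f(i)$ times, for each $i$. □

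## 4. Two markings make covering NP-hard, and three make it PSPACE-hard

Both reductions use the same components.

A *cell* from a transition $t$ to a transition $u$ consists of an *occupied place* from $t$ to $u$ and a *vacant place* from $u$ to $t$. Together they hold one token. If it lies on the occupied place, we say that the cell is occupied by an *item*. A *channel* from $t$ to $u$ is a sequence of cells joined by new transitions. Thus $t$ inserts items, the items advance without overtaking, and $u$ removes them. Cells are initially vacant unless stated otherwise.

A *clock* of period $h$ has transitions $c_0,\dots,c_{h-1}$ and cells $0,\dots,h-1$, where cell $i$ leads from $c_i$ to $c_{(i+1)\bmod h}$. It holds one item, initially in cell 0. The *time* at a point of a computation is the number of clock transitions that have occurred so far. At time $\theta$, clock cell $\theta\bmod h$ is occupied.

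A connected net made of cells is a strongly connected 1-bounded marked graph. If all its transitions can occur, it has no unmarked circuit, and is therefore live [12].

We give each cell a set of *colours* from $\{1,\dots,k\}$, empty unless stated otherwise. Let $\nu_i$ consist of the vacant places of the cells having colour $i$. A reachable marking is then legal for AtLeast$(1,k)$ iff *some colour appears on no occupied cell*.

**Theorem 4.1.** *AtLeast$(1,2)$ is NP-hard for live, strongly connected, 1-bounded marked graphs.*

**Proof.** We reduce from the following problem. Given pairs $(b,m)$ in unary, with $0\le b<m$, is there an $r\in\mathbb N$ such that $r\not\equiv b\pmod m$ for every pair? This is NP-hard by the encoding of Stockmeyer and Meyer [13]. Namely, assign the first primes to the variables of a 3-CNF formula, and forbid the residues other than 0 and 1. For each clause, forbid the falsifying residue modulo the product of its primes.

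Take a clock of period 2 whose cells 0 and 1 have colours 1 and 2, respectively. In a legal computation, cells of colour 1 are occupied only at even times, and cells of colour 2 only at odd times. For each pair $(b,m)$ add two channels.

- A circular channel with cells $g_0,\dots,g_{2m-1}$, called *gates*, each preceded by a *store* of $m$ uncoloured cells. Gate $g_i$ has colour 1 for even $i$ and colour 2 for odd $i$. The store before $g_0$ initially holds $m$ items. Let $z$ be the transition that moves items into $g_{2b+1}$.
- A *buffer* of $m$ cells from $z$ to $c_0$. Its last $b$ cells are initially occupied.

The target $\mu$ requires clock cell 0 and the last cell of every buffer to be occupied. We show that there is a solution iff a suitable $r$ exists.

($\Rightarrow$) A solution ends at some time $2r$. Number from 0 the successive visits of an item to gates. Since the colours alternate, visit $i$ takes place at time $i$ or later. So $z$ has occurred at most $m\lceil(r-b)/m\rceil$ times, while $c_0$ has occurred $r$ times. The buffer therefore holds at most
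$$b+m\lceil(r-b)/m\rceil-r=(b-r)\bmod m$$
items. It is not empty, so $r\not\equiv b\pmod m$.

($\Leftarrow$) At each time $\theta$, move the $m$ items one by one through $g_{\theta\bmod 2m}$ into the next store, always advancing the items of the buffer as far as possible. Do this for every pair, and then advance the clock.

At time $2r$ the buffer holds exactly $(b-r)\bmod m$ items. It receives $m$ items at time $2r+1$ if it is empty, and none otherwise. So neither $z$ nor $c_0$ is ever blocked. This infinite computation is legal and contains every transition. It covers $\mu$ at time $2r$ for every suitable $r$. □

With a third colour, the guard can force a choice in every round of the clock. We use these choices to feed a word to an automaton.

**Theorem 4.2.** *AtLeast$(1,3)$ is PSPACE-hard for live, strongly connected, 1-bounded marked graphs.*

**Proof.** It is PSPACE-hard to decide whether a nondeterministic finite automaton over two letters rejects some word [11,13]. Let the automaton have states $Q$, edges $\Delta$, initial states $Q_0$ and final states $F$. It is convenient to call the letters 3 and 7.

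Take a clock of period 10. Its even cells have colours $\{2,3\}$, cells 3 and 7 have colours $\{1\}$, and cells 1, 5 and 9 have colours $\{1,3\}$. An *even gate* is a cell coloured $\{2,3\}$, an *odd gate* is a cell coloured $\{1\}$, and a *test gate* is a cell coloured $\{1,3\}$. Add the following.

- The *selector*, a channel from $c_1$ to $c_9$ with seven cells, coloured
$$\emptyset,\ \{2,3\},\ \{2\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \emptyset .$$
- For each $q\in Q$, a transition $x_q$ and a *report cell* from $x_q$ to $c_2$.
- For each edge $(q,a,q')\in\Delta$, a channel from $x_q$ to $x_{q'}$ with 17 cells. These are alternately uncoloured cells and gates $g_0,\dots,g_7$, beginning and ending with an uncoloured cell. The gates $g_0,g_2,g_4,g_6$ are even gates, $g_{a-2}$ is a test gate, and the other three are odd gates. The last cell is initially occupied.
- For each $q\in Q_0$, a *start channel* from $c_2$ to $x_q$ with three cells, coloured $\emptyset,\{1\},\emptyset$. Its first cell is initially occupied.

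The target $\mu$ requires clock cell 0 and the report cells of all final states to be occupied. The net has size $O(|Q|+|\Delta|)$. In a legal computation:

(a) Even gates are occupied only at even times, and cells having colour 1 only at odd times.

(b) The middle cell of the selector is occupied only at times congruent to 3 or 7 modulo 10.

(c) No test gate is occupied while a cell having colour 2 is occupied.

We show that there is a solution iff some word is rejected. For a word $a_0a_1\cdots$, let $S_r$ be the set of states reached from $Q_0$ by its first $r$ letters. We number the occurrences of each $x_q$ from 0.

($\Rightarrow$) A solution ends at some time $10R$. For each $r<R$, one item traverses the selector between times $10r+1$ and $10r+8$. By (b), it occupies the middle cell at a time $10r+a_r$ with $a_r\in\{3,7\}$. By (a), it occupies the second cell at a strictly earlier time and the sixth at a strictly later time. So it stays in cells having colour 2 during the whole of time $10r+a_r$. By (c):

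(d) No test gate is occupied at time $10r+a_r$.

Call $q$ *late in round* $r$ if occurrence $r$ of $x_q$ does not happen at time $10r$ or earlier. We claim that, for the word $a_0\cdots a_{R-1}$ and all $r\le R$, every state of $S_r$ is late in round $r$.

For $r=0$, the first item of a start channel has to pass an odd gate, which proves the claim.

Now let $q$ be late in round $r<R$, and let $(q,a_r,q')\in\Delta$. Occurrence $r+1$ of $x_{q'}$ needs the item inserted into this channel by occurrence $r$ of $x_q$. The item is not inserted before time $10r+1$. By (a), it does not occupy $g_i$ before time $10r+i+2$. For the test gate, $i=a_r-2$, this very time is excluded by (d). From that gate on, the bound therefore rises to $10r+i+4$. The item does not occupy $g_7$ before time $10r+11$, so $q'$ is late in round $r+1$. This proves the claim.

At the end, $c_2$ has occurred $R$ times. For $q\in F$ the report cell is occupied, so $x_q$ has occurred $R+1$ times, and $q$ is not late in round $R$. Hence $S_R\cap F=\emptyset$.

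($\Leftarrow$) For any infinite word $a_0a_1\cdots$ we describe an infinite computation. An item *crosses* a gate by entering it and leaving it at once.

- Occurrence $r$ of $x_q$ happens at time $10r$ if $q\notin S_r$, and at time $10r+1$ if $q\in S_r$.
- The item that it inserts into the channel of $(q,a,q')$ crosses $g_i$ at time $10r+i+\lambda$, where
$$\lambda=\begin{cases}0&\text{if } q\notin S_r,\\ 4&\text{if } q\in S_r,\ a=a_r \text{ and } i\ge a-2,\\ 2&\text{otherwise.}\end{cases}$$
- The selector item of round $r$ advances to the third cell at time $10r+a_r-1$, to the fifth at time $10r+a_r$, and to the last at time $10r+a_r+1$.
- The initial item of a start channel crosses its gate at time 1. The later items do so at times $3,13,23,\dots$.

At each time, we first make the scheduled moves of the items already present. We then fire the scheduled transitions $x_q$, make the scheduled moves of the new items, and advance the clock.

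This schedule is feasible. In the channel of $(q,a,q')$, successive items cross each gate at least six time units apart, so they do not obstruct each other. The item of round $r$ reaches the last cell at time $10r+7$, $10r+9$ or $10r+11$, and the last case implies $q'\in S_{r+1}$. So it is there when $x_{q'}$ needs it. The report cells are occupied when $c_2$ is due, and the last selector cell is occupied when $c_9$ is due.

The schedule is also legal. Colour 1 is absent from the occupied cells at even times. Colour 2 is absent at odd times other than the times $10r+a_r$. A test gate is crossed either at a time congruent to 1, 5 or 9 modulo 10, or at a time $10r+a$ with $a\ne a_r$. Hence colour 3 is absent at the times $10r+a_r$.

Every transition occurs, so the net is live. If $a_0\cdots a_{R-1}$ is rejected, then $\mu$ is covered at time $10R$. □

The next corollary should be compared with the bound $n^2$ given by Lemma 3.3. It is optimal up to the constant in the exponent, since a shortest solution repeats no marking.

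**Corollary 4.3.** *For every $m\ge1$ there is an instance of AtLeast$(1,3)$, on a live 1-bounded marked graph of size $O(m)$, whose shortest solution has length at least $2^m$.*

**Proof.** We use the usual encoding of a counter. Consider the infinite word of blocks of length $m+1$, each consisting of $\#$ and $m$ pairs (bit, carry), that begins with $\#(0,0)^m$. Each later pair is obtained by adding the bit $m+1$ positions earlier to the carry of the preceding letter, where $\#$ has carry 1. Call a word *good* if it is a prefix of this word and ends with $(0,1)\#$. Good words exist, and have length at least $2^m$.

An automaton with $O(m)$ states and edges accepts exactly the other words: it guesses an error in the first block, a later local error, or a wrong ending. Code the letters in binary, accept also the words that are not codes, and apply the construction of Theorem 4.2. A solution ending at time $10R$ yields a rejected word of length $R$. □

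## 5. Missing at most one marking is in NP

In this section the problem is AtLeast$(k-1,k)$. The solutions in Theorem 4.1 need not have polynomial length, so we have to compress them.

A marking is *clean* if it covers all of $\nu_1,\dots,\nu_k$. We apply the words "covers", "legal" and "clean" to an executable vector $X$ when they apply to $M_X$. By Lemma 3.4(2),

$$\text{if } X \text{ and } Y \text{ cover } \nu_i, \text{ then so do } \min(X,Y) \text{ and } \max(X,Y). \tag{1}$$

A *run* is a sequence of executable vectors, each obtained from the previous one by adding some $e_t$. By Lemma 3.2, runs from $A$ correspond to computations from $M_A$. A legal run from $A$ to $B$ is *tight* if no executable $Z$ with $A\le Z\le B$ is clean.

A step $X\to X+e_t$ of a legal run is a *switch* if $X$ misses some $\nu_i$ and $X+e_t$ misses some $\nu_l$ with $l\ne i$. Then $t$ increases a place of $\nu_i$ and decreases a place of $\nu_l$. By 1-boundedness, every occurrence of $t$ in a legal run is then a switch from $i$ to $l$.

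**Lemma 5.1.** *Let $X\to X+e_t$ and $V\to V+e_u$ be switches of a tight run from 0, with $t\ne u$. If $X(t)$, $V(t)$ and $V(u)$ exceed $n$, then*
$$V(t)-V(u)>X(t)-X(u).$$

**Proof.** Assume the contrary. Write $V=V^\circ+J$ as in Lemma 3.6, so that $J(t),J(u)\ge1$. Choose $f$ with $f(0)=0$ and $f(J(t))=X(t)-V^\circ(t)$. If $J(u)\neq J(t)$, let also $f(J(u))=X(u)$.

The vector $V'=V^\circ+f\circ J$ is executable and leads to $M_V$. It satisfies $V'(t)=X(t)$ and $V'(u)\ge X(u)$. When $J(u)=J(t)$, this inequality follows from our assumption, since $V'(u)=V(u)-V(t)+X(t)$. Consequently the four vectors
$$\min(X,V'),\quad \min(X+e_t,V'),\quad \min(X,V'+e_u),\quad \min(X+e_t,V'+e_u)$$
are equal to the same executable vector $Z$.

Every $\nu_i$ is covered by one of $X$, $X+e_t$ and by one of $V'$, $V'+e_u$. By (1), $Z$ is clean. Since $Z\le X$, the run is not tight, a contradiction. □

Call a legal computation from $M$ *periodic* if

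- it visits no clean marking,
- its transitions belong to a cycle at $M$, and
- the transitions of its switches form a word $v^Nv'$ with $|v|,|v'|\le n$.

**Lemma 5.2.** *If there is a solution, then there is one of length less than $2^{|P|}$ that is a concatenation of $O(n^3)$ single steps and periodic computations.*

**Proof.** Take a shortest solution, viewed as a run $X_0=0,\dots,X_L=B$. Then $L<2^{|P|}$.

(a) *Reduction to tight runs.* If $Z$ is clean, then by (1) the sequences $\min(X_s,Z)$ and $\max(X_s,Z)$ are legal runs once repetitions are deleted. The same holds for any legal run.

If our run is not tight, then by (1) there are a least clean vector $Z_1\le B$ and a greatest clean vector $Z_2\le B$. Taking minima and maxima with them gives legal runs from 0 to $Z_1$, from $Z_1$ to $Z_2$, and from $Z_2$ to $B$. Unless it is empty, the first is tight after removal of its last step. Likewise the third is tight after removal of its first step.

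By Lemma 3.6, applied from $M_{Z_1}$, there is an executable $Z$ with $Z_1\le Z\le Z_2$, $M_Z=M_{Z_2}$ and $Z-Z_1\le(n,\dots,n)$. It is clean. Taking minima with $Z$ replaces the second run by a legal run of at most $n^2$ steps between the same markings.

It remains to decompose a tight run. After a change of initial marking, we may assume that it starts at 0.

(b) *First cut.* Remove the first $n+1$ occurrences of every transition as single steps. This leaves $O(n^2)$ pieces. Every transition of a piece has occurred more than $n$ times before the piece starts. By Lemma 3.6(1), at each marking of a piece there is a cycle containing all the transitions of the piece.

Let $w$ be the word of switch transitions of a piece, and let $t\ne u$ be letters of $w$. The projection of $w$ on $\{t,u\}$ has no factor $utt$. Otherwise the difference between the numbers of occurrences of $t$ and $u$ would be the same before this $u$ and before the second $t$, contradicting Lemma 5.1.

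(c) *Second cut.* In each piece, remove as single steps the first occurrences of the letters of $w$. Let $w'$ be the switch word of one of the at most $n+1$ remaining parts, and let it have $r$ distinct letters. All of them have occurred earlier in $w$. By (b), between two occurrences of a letter in $w'$, every other letter of $w'$ occurs. So any $r$ consecutive letters of $w'$ are distinct, and $w'$ is empty or has period $r\le n$. The part is therefore periodic. □

**Theorem 5.3.** *AtLeast$(k-1,k)$ is in NP, even if $k$ is part of the input.*

**Proof.** Guess the markings that separate the parts in Lemma 5.2. Check that they are legal, that the first is $\mu_0$, that the last covers $\mu$, and that the single steps are correct.

For a periodic part from $M$ to $M'$, guess a cycle $U$ at $M$ together with a computation that certifies it. Guess also $v$, $v'$, the number $N$ in binary, the index missed at $M$, and the index missed after each letter of $vv'$.

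Let $W_i=\bigcup_{l\ne i}\nu_l$. On the vectors $X\in\mathbb N^U$ with $M+C\cdot X\ge0$, define the following relations.

- $(X,Y)\in F_t$ iff $Y=X+e_t$.
- $(X,Y)\in R_i$ iff $X\le Y$, the marking $M+C\cdot X$ covers $W_i$, and $X(t)=Y(t)$ for each $t\in U$ that decreases a place of $W_i$.

Write $v^Nv'=t_1\cdots t_h$, and let $i_0,\dots,i_h$ be the corresponding missed indices. Accept the part iff the composition
$$R_{i_0}F_{t_1}R_{i_1}\cdots F_{t_h}R_{i_h} \tag{2}$$
contains a pair $(0,Y)$ with $M+C\cdot Y=M'$.

A periodic computation passes this test, because the missed index is constant between switches. Conversely, let $M$ be reachable, which holds by induction over the parts. By Lemmas 3.5(2) and 3.2, the two vectors of a pair in $F_t$ or $R_i$ are joined by a computation. For $R_i$, all its markings cover $W_i$. So an accepted part yields a legal computation from $M$ to $M'$.

The test takes polynomial time by repeated squaring, a standard method for such relations (compare [3]). By Lemma 3.5(1), each relation is empty or is a system of inequalities $x-y\le c$ with integer $c$, where one of $x,y$ may be the constant 0. Two such systems are composed by eliminating the middle variables with a shortest path computation, which is exact over the integers. The result has $O(n^2)$ inequalities, and its constants grow by a factor $O(n)$ at most. The composition (2) needs $O(n+\log(N+1))$ of these operations, so all constants have polynomially many bits. The end conditions are of the same form. □

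**Theorem 5.4.** *Let $1\le j\le k$ be fixed. For 1-bounded conflict-free nets, AtLeast$(j,k)$ is in PTIME if $j=k$, NP-complete if $j=k-1$, and PSPACE-complete if $j\le k-2$. The lower bounds hold for live, strongly connected, 1-bounded marked graphs.*

**Proof.** If $j=k$, check that $\mu_0$ is clean and delete the transitions that decrease a place of some $\nu_i$. What remains is a covering problem, which is in PTIME [6]. Membership in NP is Theorem 5.3. For membership in PSPACE, guess a solution step by step and use Savitch's theorem.

For hardness, add $j-1$ empty sets to the guards of Theorems 4.1 and 4.2. In the second case, add also $k-j-2$ sets that are never covered, for instance the two places of a cell. □

## 6. Avoiding a fixed number of markings is in PTIME

We now consider AtMost$(0,k)$, where a marking is legal iff every $\nu_i$ has an empty place. We follow one chain of overlapping empty periods for each $\nu_i$. For one forbidden conjunction and a finite partial order, this idea is due to Tarafdar and Garg [14]. Here we have to coordinate $k$ chains in a cyclic net.

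An *event* is a pair $e=(t,h)$ with $h\ge1$. A vector $X$ *contains* $e$ if $X(t)\ge h$. If some executable vector contains $e$, then by Lemma 3.4 there is a least one, written $[e]$.

For executable $X$, let $\mathrm{last}(X)$ be the set of $t$ such that $X-e_t$ is executable. We have
$$X=\max\{[(t,X(t))] : t\in\mathrm{last}(X)\}, \tag{3}$$
where the empty maximum is 0. Indeed, the right-hand side $Y$ is executable and $Y\le X$. If $Y\ne X$, the last transition $t$ of a run from $Y$ to $X$ lies in $\mathrm{last}(X)$ and has $Y(t)<X(t)$, which is absurd.

Call $X$ *narrow* if $|\mathrm{last}(X)|\le2k$.

**Lemma 6.1.** *For $k\ge1$, a set $\mathscr M$ of reachable markings that contains $M_X$ for every narrow $X$ can be computed in time $|\mathscr P|^{O(k)}$.*

**Proof.** Let $X$ be minimal among the narrow vectors leading to a given marking. Write $X=X^\circ+J$ as in Lemma 3.6.

Suppose that $J$ takes a value $i\ge n+3$, and let $D=J^{-1}(i)$. Then $X'=X-1_D$ is executable and leads to $M_X$, so $C\cdot1_D=0$. Let $t\in\mathrm{last}(X')$. The vector $X'-e_t$ exceeds $n$ on $D$, so $D$ lies in a cycle at its marking. By Lemma 3.5(2), $X'-e_t+1_D=X-e_t$ is executable. Thus $\mathrm{last}(X')\subseteq\mathrm{last}(X)$, contradicting the minimality of $X$.

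Hence $X\le K_0=(2n+2,\dots,2n+2)$. By (3), it suffices to compute the $O(n^2)$ vectors $[e]\le K_0$ and to form all maxima of at most $2k$ of them.

By Lemma 3.2, greedy firing finds the greatest executable vector below any $K\le K_0$. This vector contains $e$ iff $[e]$ exists and $[e]\le K$. So we obtain $[e]$ by starting from $K_0$ and lowering components for as long as this test succeeds. □

Write $M\Rightarrow M'$ if there are places $p_1\in\nu_1,\dots,p_k\in\nu_k$ and a computation from $M$ to $M'$ at all of whose markings these places are empty.

**Lemma 6.2.** *There is a solution iff there are $M_0=\mu_0,M_1,\dots,M_m\in\mathscr M$ with*
$$M_0\Rightarrow M_0'\xrightarrow{t_1}M_1\Rightarrow M_1'\xrightarrow{t_2}\cdots\xrightarrow{t_m}M_m\Rightarrow M_m'\ge\mu$$
*for some markings $M'_h$ and transitions $t_h$.*

**Proof.** Such a sequence clearly gives a solution. Conversely, let $X_0=0,\dots,X_L=B$ be a solution.

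A *gap* of a place $p$ is a maximal interval $[s,s']$ of positions at which $p$ is empty. If $s>0$, its *opening event* is the event added at position $s$. If $s'<L$, its *closing event* is the event added at position $s'+1$. The gap is *open at* $Y$ if $Y$ contains the opening event, if any, and does not contain the closing event, if any.

Let $Y\le B$ be executable. By Lemma 3.4(3), applied to $Y$ and each $X_s$, the events of $Y$ that change $p$ form a prefix of the sequence of such events in the run. Hence:

(a) If $Y$ contains the closing event of a gap, it contains the opening event, if any. If a gap of $p$ is open at $Y$, then $M_Y(p)=0$.

For each $i$, select a *chain* of gaps of places of $\nu_i$ with strictly increasing starting positions, the first starting at 0 and the last ending at $L$. Let $Y(s)$ be the maximum of the vectors $[e]$, where $e$ ranges over the opening events of selected gaps that start at or before $s$. Then $Y(s)\le X_s$. For $s>0$, put $Y^-(s)=\min(Y(s),X_{s-1})$. Both vectors are executable and nondecreasing in $s$. We require:

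(b) If a gap $g$ is followed in its chain by a gap starting at $s$, then $Y^-(s)$ does not contain the closing event of $g$.

Such a selection exists. For each $i$, take an inclusion-minimal set of gaps of places of $\nu_i$ that covers the positions $0,\dots,L$. Then even $X_{s-1}$ does not contain the closing event in (b).

Among the selections satisfying (b), choose one whose chains have least total length.

(c) *At most two gaps of each chain are open at $Y(s)$.* Suppose that three are, and let $g$ and $g'$ be the first and the last of them. Then $g'$ starts at or before $s$, and $Y(s)$ does not contain the closing event of $g$. Delete the gaps between $g$ and $g'$ from the chain. No vector $Y^-(\cdot)$ increases, so (b) holds for the new pair $g,g'$ and for all the remaining old pairs. This contradicts minimality.

(d) *$Y(s)$ is narrow.* Let $t\in\mathrm{last}(Y(s))$. The event removed by subtracting $e_t$ is the opening event of a selected gap, since otherwise $Y(s)-e_t$ would contain all the events that define $Y(s)$. By (a), $Y(s)-e_t$ does not contain the closing event of this gap. So the gap is open at $Y(s)$. Different transitions give different gaps, and (c) applies.

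Let $0=s_0<\dots<s_m$ be the starting positions of the selected gaps, and let $M_h$ be the marking of $Y(s_h)$. By (d), $M_h\in\mathscr M$. For $h<m$ we have $Y(s_h)\le Y^-(s_{h+1})$, and $Y(s_{h+1})$ is obtained from $Y^-(s_{h+1})$ by one step.

In each chain, take the last gap that starts at or before $s_h$. Either it has no closing event, or (b) applies to it with some $s\ge s_{h+1}$. So it is open at every vector between $Y(s_h)$ and $Y^-(s_{h+1})$. By (a) and Lemma 3.2, $M_h\Rightarrow M'_h$, where $M'_h$ is the marking of $Y^-(s_{h+1})$.

Finally, the last gaps of the chains have no closing events. They give $M_m\Rightarrow M_B\ge\mu$. □

**Theorem 6.3.** *For 1-bounded conflict-free nets and $k\ge1$, AtMost$(0,k)$ can be decided in time $|\mathscr P|^{O(k)}$. Hence AtMost$(j,k)$ is in PTIME for all fixed $j,k$.*

**Proof.** To decide $M\Rightarrow M'$, try all tuples $p_1\in\nu_1,\dots,p_k\in\nu_k$ of places empty at $M$. For each, delete the transitions that increase one of them, and test whether $M'$ is reachable from $M$. A covering test decides in the same way whether $M\Rightarrow M'$ for some $M'\ge\mu$. Both tests are polynomial [6].

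In Lemma 6.2, $M'_h$ is determined by $t_{h+1}$ and $M_{h+1}$ when $h<m$. So the lemma reduces the problem to a search in a graph with vertex set $\mathscr M$.

For the last statement, a marking covers at most $j$ of the sets iff it covers no union of $j+1$ of them. If $j\ge k$, there is no constraint. □

The exponent cannot be substantially improved, under the Exponential Time Hypothesis (ETH).

**Proposition 6.4.** *Assuming ETH, there is no computable $f$ for which one algorithm decides AtMost$(0,k)$ for all $k$ in time $f(k)\,|\mathscr P|^{o(k)}$, even for acyclic 1-bounded marked graphs.*

**Proof.** Let the vertices of a graph $G$ be partitioned into nonempty independent sets $V_1,\dots,V_k$. Under ETH, the existence of a $k$-clique cannot be decided in time $f(k)|G|^{o(k)}$. This follows from [4] by taking $k$ copies of the vertex set.

Take a transition $z$, and transitions $l_v,r_v$ for each vertex $v$. Give each transition $t$ a marked input place $t^0$ and an empty output place $t^1$ of its own. For all distinct nonadjacent $u,v$, add an empty place from $l_u$ to $r_v$. Let $\mu=\{z^1\}$, and forbid the $2k$ sets
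$$\{l_v^1: v\in V_i\},\qquad \{r_v^0: v\in V_i\}\cup\{z^1\}\qquad(1\le i\le k).$$

At the end of a solution, each $V_i$ contains $u_i$ and $v_i$ such that $l_{u_i}$ has not occurred and $r_{v_i}$ has. So $u_i$ and $v_h$ are equal or adjacent for all $i,h$. Therefore $u_i=v_i$, and these vertices form a clique.

Conversely, given a $k$-clique, fire $l_u$ for all $u$ outside it, then $r_v$ for all $v$ in it, and then $z$. □

## 7. Conclusions

We have classified the covering problem for 1-bounded conflict-free Petri nets under threshold guards on a fixed number of markings. The polynomial algorithm of [6] extends to any fixed number of forbidden markings. Unless PTIME = NP, it does not extend to a choice between two required markings, although that problem is still in NP. With a choice between three, the problem is PSPACE-complete, already for live marked graphs. We have not classified arbitrary Boolean combinations of covering conditions, such as "exactly one of $\nu_1,\nu_2$ is covered".
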